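\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[T1]{fontenc}
\newtheorem{lem}{\bf{Lemma}}
\newtheorem{remark}{\bf{Remark}}
\newtheorem{assumption}{\bf{Assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\w}[1]{\bm{w}^{(#1)}}
\newcommand{\g}[1]{\bm{g}^{(#1)}}
\newcommand{\z}[1]{\bm{z}^{(#1)}}

\begin{document}

\title{A Short Convergence Proof for Over-the-Air Federated Learning With Normalized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air computation lets a federated learning (FL) server receive the sum of all local updates in one transmission. Fan, An, Zuo, and Hu proposed that each device transmit its normalized gradient. Their main result is a sub-linear rate for smooth loss functions, together with a linear rate, up to a tolerance, for smooth and strongly convex ones. We derive both bounds from a single inequality, in a few lines each. The normalized gradients lie in one convex set, hence so does their weighted mean, and no variance calculation is needed. The strongly convex bound then follows from the same inequality as the smooth one, with no recursion for the distance to the minimizer. The proof uses no independence among devices and gives smaller constants. It also needs only an averaged form of the bounded gradient assumption. Unlike the original assumption, this form is compatible with strong convexity, and we show separately that it holds automatically under Gaussian channel noise.
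\end{abstract}

\begin{IEEEkeywords}
Federated learning (FL), over-the-air computation, normalized gradient, convergence analysis
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), mobile devices train a shared model by repeatedly sending gradients to a server while keeping their data. With over-the-air computation they transmit simultaneously, and the wireless channel forms the sum. Transmit power is limited and the size of a gradient changes during training, which makes a good amplification factor hard to choose. Fan, An, Zuo, and Hu \cite{Fan} avoid this difficulty by scaling every local gradient to unit length.

The main theorem of \cite{Fan} is the convergence of this scheme. It has two parts: Case I for a smooth loss function \cite[Lemma 1]{Fan}, and Case II for a smooth and strongly convex one \cite[Lemma 2]{Fan}. This paper gives one short proof of both.

\subsection{Related Works}
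The two cases are proved separately in \cite{Fan}. For Case I, each transmitted vector is split into its mean and its fluctuation, the squared norm of the received signal is expanded, and cross terms are removed by independence among devices. For Case II, a second expansion gives a recursion for the squared distance to the minimizer, with contraction factors that depend on the iterate. That recursion treats the mean transmitted vector as parallel to the global gradient, which the stated assumptions do not ensure (Remark \ref{r:distance}).

The closest later work is that of Zuo \emph{et al.} \cite{Zuo}, who aggregate normalized gradients under Byzantine attacks and without channel noise. Their non-convex bound has no variance term in its second-order part, so it anticipates the noiseless form of our Case I.\footnote{We refer to the final version of \cite{Zuo}, which treats non-convex loss functions. An earlier version also considers strong convexity with bounded gradients, and we have not compared with its proof.} We know of no other proof of the two bounds of \cite{Fan}.

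Our tools are classical. Descent along noisy directions that make an acute angle with the gradient goes back at least to Polyak and Tsypkin \cite{PT}. Drawing both types of rate from one descent inequality is standard for stochastic gradient descent \cite[Sec.~4]{BCN}. Our Case II follows the pattern of Karimi, Nutini, and Schmidt \cite[Thm.~4]{KNS}, which rests on the Polyak--{\L}ojasiewicz inequality. The results in \cite{BCN,KNS} use a descent term proportional to $\nm{\nabla F}^2$, whereas normalized gradients give one proportional to $\nm{\nabla F}$. The conflict between strong convexity and uniformly bounded gradients is pointed out in \cite{Nguyen}. Our supplementary Lemma \ref{lem:G} applies Hajek's exponential drift argument \cite{Hajek} to the square root of the optimality gap, a quantity also used for normalized gradient descent in \cite{Arora}. We use none of these results without proof.

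\subsection{Contributions and Outline}
This paper contributes the following.
\begin{itemize}
\item \textbf{One inequality for both cases:} The triangle inequality replaces the mean and fluctuation calculation. The distance recursion is replaced by one line, which bounds the expected optimality gap by a multiple of the expected gradient norm.
\item \textbf{Weaker assumptions and smaller constants:} Both bounds are obtained for all the learning rates and amplification factors allowed in \cite{Fan}. Independence among devices is dropped, and one of the three terms in the error constant disappears.
\item \textbf{A consistent form of Case II:} No loss function satisfies the assumptions of \cite[Lemma 2]{Fan} as printed. Our proof makes no use of this. It needs only a weaker assumption, which we show can always be met.
\end{itemize}

Section \ref{s:model} describes the model and Section \ref{s:conv} states the results. Section \ref{s:opt} treats the choice of parameters, and Section \ref{s:concl} concludes. The whole proof of the main theorem is in Appendices \ref{app:step}--\ref{app:II}.

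\section{System Model} \label{s:model}
An edge server and a set $\mathcal{K}=\{1,\dots,K\}$ of mobile devices minimize a loss function $F:\mathbb{R}^N\to\mathbb{R}$, the average of the local loss functions $F_k$ weighted by data size. Device $k$ has channel amplitude $h_k\ge0$ and amplification factor $b_k\in[0,b_k^{\max}]$, and the server has amplification factor $a>0$.\footnote{In \cite{Fan} the $h_k$ are Rayleigh amplitudes. Nonnegativity cannot be dropped. Take equal data sizes, $F_1=w_1$, $F_{2,3}=w_1\pm\sqrt3\,w_2$, and $(h_kb_k)_k=(-1,1,1)$. The transmitted signals cancel, and the bound of Case I with $L=0$ would read $1\le0$.} Starting from a given $\w{1}$, iteration $t$ has three steps.
\begin{itemize}
\item Step 1 (Local Update): Device $k$ forms $\bm{x}_k^{(t)}=\nabla F_k(\w{t})/\nm{\nabla F_k(\w{t})}$, taken as $\bm{0}$ if the gradient vanishes.
\item Step 2 (Aggregation): With learning rate $\eta^{(t)}>0$, the server computes
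\begin{equation} \label{e:update}
\w{t+1}=\w{t}-a\eta^{(t)}\big(\bm{u}^{(t)}+\z{t}\big),\qquad \bm{u}^{(t)}\triangleq\sum_{k\in\mathcal{K}}h_kb_k\bm{x}_k^{(t)}.
\end{equation}
\item Step 3 (Broadcast): The new model $\w{t+1}$ is sent to all devices.
\end{itemize}
The noise $\z{t}\sim\mathcal{N}(\bm{0},\sigma^2\bm{I})$ is independent of everything up to and including Step 1 of iteration $t$, and $\E_t$ denotes expectation over $\z{t}$ alone. The local gradients may be random, with any dependence among them. The function $F$ is regarded as fixed; if it is random, condition on it. We write $\g{t}\triangleq\nabla F(\w{t})$.

\begin{assumption}[Smoothness] \label{a:smooth}
The gradient $\nabla F$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong Convexity] \label{a:convex}
For some $M>0$ and all $\bm{w},\bm{w}'$, we have $\ip{\nabla F(\bm{w})-\nabla F(\bm{w}')}{\bm{w}-\bm{w}'}\ge M\nm{\bm{w}-\bm{w}'}^2$.
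\end{assumption}

\begin{assumption}[Gradient Bound on Average] \label{a:G}
For some $G>0$ and all $t$, we have $\E\nm{\g{t}}^2\le G\,\E\nm{\g{t}}$.
\end{assumption}

\begin{assumption}[Limited Bias] \label{a:bias}
Each local gradient makes an angle of at most $\theta_{\text{th}}<\pi/2$ with the global gradient. That is, with $c\triangleq\cos\theta_{\text{th}}>0$,
\begin{equation*}
\ip{\g{t}}{\bm{x}_k^{(t)}}\ge c\nm{\g{t}}\quad\text{for all $k$ and $t$.}
\end{equation*}
\end{assumption}

Assumptions \ref{a:smooth}, \ref{a:convex}, and \ref{a:bias} are those of \cite{Fan}. Assumption \ref{a:G} follows, with the same $G$, from the uniform bound $\nm{\nabla F}\le G$ imposed there. Under Assumption \ref{a:smooth}, $|F|$ grows at most quadratically, so $F(\w{t})$ and $\nm{\g{t}}^2$ are integrable.

We recall three textbook facts. Integrating $\nabla F$ along a segment gives, under Assumption \ref{a:smooth},
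\begin{equation} \label{e:upper}
F(\bm{w}+\bm{d})\le F(\bm{w})+\ip{\nabla F(\bm{w})}{\bm{d}}+\tfrac{L}{2}\nm{\bm{d}}^2 .
\end{equation}
Under Assumption \ref{a:convex} it gives the reverse inequality with $M$ in place of $L$. In that case $F$ has a minimizer $\bm{w}^*$, and we put $\Delta(\bm{w})\triangleq F(\bm{w})-F(\bm{w}^*)$. Minimizing the two inequalities over $\bm{d}$, or applying them at $\bm{w}^*$, yields respectively
\begin{gather}
2M\Delta(\bm{w})\le\nm{\nabla F(\bm{w})}^2\le2L\Delta(\bm{w}), \label{e:PL}\\
\tfrac{M}{2}\nm{\bm{w}-\bm{w}^*}^2\le\Delta(\bm{w})\le\tfrac{L}{2}\nm{\bm{w}-\bm{w}^*}^2. \label{e:growth}
\end{gather}

\section{Convergence Analysis} \label{s:conv}
Define
\begin{equation*}
H\triangleq\sum_{k\in\mathcal{K}}h_kb_k,\qquad V\triangleq H^2+N\sigma^2,
\end{equation*}
and suppose, as in \cite{Fan}, that $H>0$. The two bounds of \cite{Fan} are the right-hand sides of (\ref{e:I}) and (\ref{e:II}) below, with $V$ replaced by the larger number $V+4\sum_k h_k^2b_k^2$. Both come from the following inequality.

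\begin{lem} \label{lem:step}
Under Assumptions \ref{a:smooth} and \ref{a:bias},
\begin{equation} \label{e:step}
\E_t F(\w{t+1})\le F(\w{t})-a\eta^{(t)}cH\nm{\g{t}}+\tfrac{L}{2}\big(a\eta^{(t)}\big)^2V .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:step}.
\end{IEEEproof}

\subsection{Case I: Smooth Loss Function}
\begin{lem} \label{lem:I}
Under Assumptions \ref{a:smooth} and \ref{a:bias}, let $\eta^{(t)}=t^{-p}$ with $1/2<p<1$. Then for every $T\ge1$,
\begin{equation} \label{e:I}
\frac1T\sum_{t=1}^T\E\nm{\g{t}}\le\frac{\E\{F(\w{1})-F(\w{T+1})\}}{T^{1-p}\,acH}+\frac{2p}{T^{1-p}(2p-1)}\cdot\frac{aLV}{2cH}.
\end{equation}
The same bound therefore holds for $\min_{t\le T}\E\nm{\g{t}}$ and for $\E\min_{t\le T}\nm{\g{t}}$. If $F$ is bounded below, the bound is $O(T^{p-1})$, and $\min_{t\le T}\nm{\g{t}}=O(T^{p-1})$ almost surely.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:I}.
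\end{IEEEproof}

\begin{remark}
In \cite{Fan}, $F$ is tacitly bounded below, and the left-hand sides of both bounds are printed without the expectation that their proofs take. The expectation is necessary. Let every $F_k$ be $\sqrt{1+w^2}$, with $w^{(1)}=1$ and $\sigma>0$. For each $T$, with positive probability the first $T$ iterates are all at least $1$. Their gradients are then at least $1/\sqrt2$, while the bound tends to zero.
\end{remark}

\subsection{Case II: Smooth and Strongly Convex Loss Function}
\begin{lem} \label{lem:II}
Under Assumptions \ref{a:smooth}--\ref{a:bias}, let $\eta^{(t)}=\eta>0$ and $q^{\max}\triangleq\max(1-2Mca\eta H/G,\,0)$. Then for every $T\ge1$, with the convention $0^0=1$,
\begin{equation} \label{e:II}
\E F(\w{T})-F(\bm{w}^*)\le\frac{L}{2}(q^{\max})^{T-1}\nm{\w{1}-\bm{w}^*}^2+\frac{L}{2}\max\left(\frac{a\eta G}{2McH},\,a^2\eta^2\right)V .
\end{equation}
\end{lem}
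\begin{IEEEproof}
See Appendix \ref{app:II}.
\end{IEEEproof}

\begin{remark} \label{r:distance}
We track the loss because the angle condition controls inner products with $\nabla F(\bm{w})$, and not those with $\bm{w}-\bm{w}^*$. For example, $F=(w_1^2+9w_2^2)/2$ has gradient $(3,9)$ at $\bm{w}=(3,1)$. The local gradients $(-6,12)$ and $(12,6)$ average to it, and each makes the angle $\pi/4$ with it. Yet $\ip{\bm{w}-\bm{w}^*}{\bm{u}}=(7h_2b_2-h_1b_1)/\sqrt5$. If $h_1b_1>7h_2b_2$, the mean step leads away from $\bm{w}^*$ at every learning rate.
\end{remark}

Lemmas \ref{lem:I} and \ref{lem:II} contain the main theorem of \cite{Fan}, and the next lemma plays no part in their proofs. By (\ref{e:PL}) and (\ref{e:growth}), a strongly convex function on $\mathbb{R}^N$ has unbounded gradient, so the uniform bound assumed in \cite{Fan} never holds in Case II. Assumption \ref{a:G} does not have this defect.

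\begin{lem} \label{lem:G}
Under Assumptions \ref{a:smooth}, \ref{a:convex}, and \ref{a:bias}, let $\sigma>0$ and $\eta^{(t)}=\eta>0$. Then Assumption \ref{a:G} holds with $G=C(\nm{\w{1}-\bm{w}^*}+a\eta)$, where $C$ depends only on $L,M,c,H,N,\sigma$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:G}.
\end{IEEEproof}

\section{Minimization of the Training Loss Bounds} \label{s:opt}
Once the product $aH$ is fixed, the factors $b_k$ appear in (\ref{e:I}) and (\ref{e:II}) only through $V/H^2=1+N\sigma^2/H^2$. This is smallest when $b_k=b_k^{\max}$ for all $k$, and we denote its value there by $1+Z_0$. In \cite{Fan}, the counterpart of $Z_0$ is
\begin{equation*}
Z=\min_{\{b_k\}}\frac{4\sum_k h_k^2b_k^2+N\sigma^2}{H^2}\ge Z_0,
\end{equation*}
which is computed by bisection over convex programs. The smaller constant makes that search unnecessary. This concerns the upper bounds only, and we do not claim that full power minimizes the actual loss.

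\subsection{Optimization for Case I}
Bound the first numerator in (\ref{e:I}) by $A\triangleq F(\w{1})-\inf F$, assumed finite and positive, and let $L>0$. The best choice of $aH$ makes the two terms equal, and the bound becomes
\begin{equation*}
\frac{2}{c\,T^{1-p}}\sqrt{\frac{pLA(1+Z_0)}{2p-1}}.
\end{equation*}

\subsection{Optimization for Case II}
Treat $G$ as given, as in \cite{Fan}, and choose $a\eta$ so that $q^{\max}=s\in(0,1)$. The last term of (\ref{e:II}) becomes
\begin{equation*}
\frac{LG^2(1+Z_0)(1-s)}{8M^2c^2}.
\end{equation*}
This is the tradeoff between rate and tolerance found in \cite{Fan}, with $Z_0$ in place of $Z$. If $G$ is instead taken from Lemma \ref{lem:G}, then $q^{\max}<1$ and the last term of (\ref{e:II}) is $O(a\eta)$ as $a\eta\to0$. Every positive tolerance is thus reached at a linear rate, with no gradient bound assumed.

\section{Conclusion} \label{s:concl}
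Both convergence bounds for over-the-air FL with normalized gradients follow from one descent inequality. Summing it gives the smooth case, and iterating it gives the strongly convex case. The argument needs no independence among devices, no variance decomposition, and no distance recursion, and it applies to loss functions with unbounded gradient.

\appendices

\section{Proof of Lemma \ref{lem:step}} \label{app:step}
Each $\bm{x}_k^{(t)}$ has norm at most $1$ and satisfies Assumption \ref{a:bias}. The weights $h_kb_k$ are nonnegative and sum to $H$, so
\begin{equation*}
\nm{\bm{u}^{(t)}}\le H,\qquad\ip{\g{t}}{\bm{u}^{(t)}}\ge cH\nm{\g{t}}.
\end{equation*}
Insert (\ref{e:update}) into (\ref{e:upper}). Since $\E_t\z{t}=\bm{0}$ and $\E_t\nm{\z{t}}^2=N\sigma^2$,
\begin{equation*}
\E_tF(\w{t+1})\le F(\w{t})-a\eta^{(t)}\ip{\g{t}}{\bm{u}^{(t)}}+\tfrac{L}{2}\big(a\eta^{(t)}\big)^2\big(\nm{\bm{u}^{(t)}}^2+N\sigma^2\big).
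\end{equation*}
The two displays give (\ref{e:step}). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:I}} \label{app:I}
Take expectations in (\ref{e:step}), sum over $t\le T$, and use $\sum_{t\ge1}t^{-2p}\le1+\int_1^\infty x^{-2p}\,dx=\frac{2p}{2p-1}$:
\begin{equation*}
acH\sum_{t=1}^Tt^{-p}\,\E\nm{\g{t}}\le\E\{F(\w{1})-F(\w{T+1})\}+\frac{2p}{2p-1}\cdot\frac{a^2LV}{2}.
\end{equation*}
Since $t^{-p}\ge T^{-p}$, this gives (\ref{e:I}). If $F$ is bounded below, the right-hand side is bounded above uniformly in $T$. The series $\sum_{t\ge1}t^{-p}\nm{\g{t}}$ is then almost surely finite, and it dominates $T^{1-p}\min_{t\le T}\nm{\g{t}}$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:II}} \label{app:II}
Let $e_t\triangleq\E\Delta(\w{t})\ge0$. By (\ref{e:PL}) and Assumption \ref{a:G},
\begin{equation*}
2Me_t\le\E\nm{\g{t}}^2\le G\,\E\nm{\g{t}}.
\end{equation*}
Taking expectations in (\ref{e:step}) therefore gives $e_{t+1}\le q^{\max}e_t+\frac{L}{2}a^2\eta^2V$, and hence
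\begin{equation*}
e_T\le(q^{\max})^{T-1}e_1+\frac{La^2\eta^2V}{2(1-q^{\max})}.
\end{equation*}
This implies (\ref{e:II}), because $e_1\le\frac{L}{2}\nm{\w{1}-\bm{w}^*}^2$ by (\ref{e:growth}) and $1-q^{\max}=\min(2Mca\eta H/G,\,1)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:G}} \label{app:G}
Put $\gamma=a\eta$, $X_t=\sqrt{\Delta(\w{t})}/\gamma$, and $\xi_t=X_{t+1}-X_t$. The constants $B,\delta,J,\lambda,\rho,C_1,C_2$ below depend only on $L,M,c,H,N,\sigma$.

\emph{Increments and drift.} By (\ref{e:upper}) and (\ref{e:PL}), $\Delta(\bm{w}+\bm{d})\le(\sqrt{\Delta(\bm{w})}+\sqrt{L/2}\,\nm{\bm{d}})^2$, so $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz. Thus $|\xi_t|\le\sqrt{L/2}\,(H+\nm{\z{t}})$. As the noise is Gaussian, $\E_te^{|\xi_t|}\le B$ for a finite constant $B$. With $\delta=cH\sqrt{2M}/4$, (\ref{e:step}) and (\ref{e:PL}) give
\begin{equation*}
2X_t\,\E_t\xi_t\le\E_tX_{t+1}^2-X_t^2\le-4\delta X_t+LV/2 .
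\end{equation*}
Hence $\E_t\xi_t\le-\delta$ whenever $X_t\ge J\triangleq LV/(4\delta)$.

\emph{Upper bound on the second moment.} Let $\lambda=\min(1,\delta/(2B))$ and $\rho=e^{-\lambda\delta/2}<1$. The power series of the exponential gives $e^{\lambda y}\le1+\lambda y+\lambda^2e^{|y|}$. So $\E_te^{\lambda\xi_t}\le1-\lambda\delta/2\le\rho$ when $X_t\ge J$, while $\E_te^{\lambda\xi_t}\le B$ always. Therefore $\E e^{\lambda X_{t+1}}\le\rho\,\E e^{\lambda X_t}+Be^{\lambda J}$. Iterating and dividing by $e^{\lambda X_1}\ge1$ gives
\begin{equation*}
\E e^{\lambda(X_t-X_1)}\le1+\frac{Be^{\lambda J}}{1-\rho}.
\end{equation*}
Since $X_t^2-2X_1X_t\le\max(X_t-X_1,0)^2\le2\lambda^{-2}e^{\lambda(X_t-X_1)}$, we obtain $\E X_t^2\le2X_1\E X_t+C_1$ for a constant $C_1$.

\emph{Lower bound on the first moment.} For $t\ge2$, (\ref{e:update}) and (\ref{e:growth}) give $X_t\ge\sqrt{M/2}\,\nm{\bm{v}-\z{t-1}}$ for a vector $\bm{v}$ independent of $\z{t-1}$. The noise is symmetric and $\nm{\bm{v}-\bm{z}}+\nm{\bm{v}+\bm{z}}\ge2\nm{\bm{z}}$, so $\E X_t\ge C_2\triangleq\sqrt{M/2}\,\E\nm{\z{1}}>0$.

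The two moment bounds give $\E X_t^2\le(2X_1+C_1/C_2)\,\E X_t$ for $t\ge2$, and this inequality is trivial for $t=1$. By (\ref{e:PL}), $\sqrt{2M}\,\gamma X_t\le\nm{\g{t}}\le\sqrt{2L}\,\gamma X_t$, so
\begin{equation*}
\E\nm{\g{t}}^2\le\frac{2L}{\sqrt{2M}}\left(2\gamma X_1+\frac{\gamma C_1}{C_2}\right)\E\nm{\g{t}} .
\end{equation*}
Finally, $\gamma X_1\le\sqrt{L/2}\,\nm{\w{1}-\bm{w}^*}$ by (\ref{e:growth}), which gives $G$ the stated form. \hfill$\blacksquare$

\end{document}
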